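\documentclass[journal,comsoc]{IEEEtran}

\usepackage{amsmath}
\usepackage{amsfonts,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Covert random access under noise uncertainty: a short proof by absorbing one sender at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hayashi and V\'{a}zquez-Castro proposed a binary spreading protocol for covert random access over the additive white Gaussian noise (AWGN) channel.
The legitimate users share secret keys, and the adversary knows only that his noise variance lies in an open set.
Their covertness analysis rests on an entropic central limit theorem and a Poincar\'{e} constant.
We replace it by one Gaussian integral and an induction on the number of active senders.
This gives explicit bounds for every block length $n$, every power, and unequal bounded fading.
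The bounds imply the reliability statement and the covertness statement that make up their main theorem, under the original hypotheses.
These two statements, however, use different transmission powers, and we show that the theorem is false when it is read with a single power and an arbitrary adversary.
We prove it for their encoder under the added assumption that the adversary's total received power is one of his possible noise variances.
For an arbitrary open set, a suitably reduced power supports $O(n)$ senders of which $cn/\log n$ are active, where $c>0$ depends on the channels and on the set.
\end{abstract}

\begin{IEEEkeywords}
Covert communication,
Additive white Gaussian noise,
Random access channel,
Noise uncertainty,
Lindeberg replacement
\end{IEEEkeywords}

\section{Introduction}
\subsection{Background: point-to-point covert communication}
In covert communication, a sender wants to reach a receiver, Bob, without letting an adversary, Willie, notice that anything is being sent.
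The paper \cite{Bash} showed that $n$ uses of an AWGN channel carry only $O(\sqrt{n})$ covert bits when Willie knows his noise variance.
Later papers, e.g., \cite{He,Sobers}, studied models in which noise uncertainty or a jammer deprives him of this knowledge.
In such models, a signal can be hidden by making it look like additional Gaussian noise.

\subsection{Background: random access channel}
The paper \cite{Arumugam} treated covertness for a discrete multiple access channel with a fixed number of senders.
Hayashi and V\'{a}zquez-Castro \cite{HV} considered the Gaussian random access channel, in which an unknown set of $l$ out of $m$ senders is active and both numbers grow with $n$.\footnote{All numbering and all comments on \cite{HV} refer to its arXiv version of October 2023.}
Each active sender spreads one bit over $n$ secret signs by binary phase-shift keying (BPSK).
Their main theorem \cite[Theorem 1]{HV} asserts reliability and covertness in a range that includes $m$ of order $n$ and $l$ of order $n/\log n$.

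The difficult part is to show that Willie's whole observation is close to a Gaussian vector in variational distance.
For equal fading, the paper \cite{HV} invokes the $\chi^2$ central limit theorem of \cite{BCG}.
For unequal fading, it invokes the entropic central limit theorem of \cite{ABBN}, which requires an estimate of the Poincar\'{e} constant of a Gaussian mixture.
We know of no other proof.

\subsection{Problem statement and novelty}
Our aim is a proof that needs no limit theorem.
The idea is to let the noise absorb the senders one at a time.
Gaussian noise of variance $v$ plus a single random BPSK signal of power $s$ is within variational distance $\sqrt{n}s^2/(2v^2)$ of Gaussian noise of variance $v+s$.
Since the latter is again Gaussian noise, the step can be repeated, and the errors add.
Unequal fading costs no extra work.
Table \ref{T1} compares the two proofs.

\begin{table}[t]
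\caption{Comparison with the existing proof}
\label{T1}
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
& \cite{HV} & This paper \\
\hline
Bob & Cumulant expansion & Hoeffding bound \\
\hline
Willie, & $\chi^2$ central & One integral \\
equal fading & limit theorem & and induction \\
\hline
Willie, & Entropic limit theorem, & Same \\
unequal fading & Poincar\'{e} constant & argument \\
\hline
Distance & $O(l/n)$ & $O(l/n^{3/2})$ \\
\hline
\end{tabular}
\end{center}
The last row bounds the variational distance for unequal fading, power $1/n$ per sender, and $l=o(n)$.
\end{table}

The ingredients are classical.
Replacing summands by Gaussian ones in turn is Lindeberg's method \cite{Lindeberg}; see \cite{RY,PW} for central limit theorems in smoothed variational distance.
The paper \cite{Bash} already applied Pinsker's inequality to one BPSK sender, comparing with noise of the unchanged variance $v$.
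That matching Gaussian moments makes the output divergence small is known from the study of constellations \cite{WV}.
The integral in our Lemma \ref{L1} also occurs in \cite[Appendix D]{HV}, and we evaluate it afresh.
For Bob, we use Hoeffding's argument \cite{Hoeffding}.
Our contribution is to observe that this integral is of fourth order in $s$, and is therefore small enough for the triangle inequality in dimension $n$ to finish the proof.

\subsection{Two powers in the original statement}\label{S1D}
One point about the statement has to be settled first.
Theorem 1 of \cite{HV} is the conjunction of Lemma 1 there, on Bob, and Theorem 3 there, on Willie.
The encoder \cite[(3)]{HV} and the analysis of Bob use the power $t_n/n$ per sender, where $t_n=n/l$.
In contrast, the signal for which Willie's detection is formulated and analyzed \cite[Section V-A]{HV} has the power $1/n$ per sender.

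We prove both statements, each with its own power and with no added hypothesis.
Their conjunction does not hold for a single power and an arbitrary adversary, as Proposition \ref{P1} shows.
Hence, we also prove what does hold for a single code.
The encoder \cite[(3)]{HV} is reliable and covert under the original hypotheses when Willie's total received power is one of his possible noise variances (Theorem \ref{TH2}).
With a smaller power, this proviso is met automatically if $m=O(n)$ and $l=\lfloor cn/\log n\rfloor$ for a small enough $c>0$, or if $n=o(l^2)$ and $l\log m=o(n)$ (Theorem \ref{TH3}).

Section \ref{S2} gives the model and the results, and Section \ref{S3} specializes them to one sender.
Sections \ref{S4} and \ref{S5} contain the entire proof of the theorems.
Section \ref{S6} lists remaining questions.
The Appendix proves Proposition \ref{P1}, on which no theorem depends.
Logarithms are natural.

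\section{Random access channel}\label{S2}
\subsection{Random access channel model}
We use the model of \cite{HV}.
There are $m$ senders, and those in a set ${\cal I}$ of size $l$ are active.
An active sender $i$ has a message bit $M_i$, and we write $M:=(M_i)_{i\in{\cal I}}$.
For $j=1,\ldots,n$, the inputs $X_{i,j}$ produce the outputs
\begin{align}
Y_j&=N_{B,j}+\sum_{i\in{\cal I}}a_iX_{i,j},\\
Z_j&=N_{W,j}+\sum_{i\in{\cal I}}b_iX_{i,j}
\end{align}
for Bob and Willie, respectively.
Here, $N_{B,j}\sim G_{v_B}$ and $N_{W,j}\sim G_{v_W}$, where $G_v$ is the centered Gaussian distribution with variance $v>0$.
The fading coefficients satisfy $0<\underline{a}\le a_i\le\overline{a}$ and $0<b_i\le\overline{b}$.
The variances that Willie considers possible form an open set ${\cal V}\subset(0,\infty)$ containing $v_W$.
The quantities $\underline{a},\overline{a},\overline{b},v_B,v_W$, and ${\cal V}$ do not depend on $n$.

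Every sender $i$ shares uniform bits $S_{i,1},\ldots,S_{i,n}$ with Bob, which are hidden from Willie.
The key bits, the noise variables, and $M$ are mutually independent.

\subsection{Random access covert protocol}
The protocol is that of \cite{HV}, with the power $p>0$ per sender left as a parameter.
A silent sender inputs $0$, and an active sender inputs
\begin{align}
X_{i,j}=\sqrt{p}\,(-1)^{M_i+S_{i,j}}.\label{enc}
\end{align}
For each $i$, Bob compares
\begin{align}
\bar{Y}_i:=\sum_{j=1}^n(-1)^{S_{i,j}}Y_j
\quad\hbox{with}\quad
\tau:=\frac{n\sqrt{p}\,\underline{a}}{2}.
\end{align}
He outputs $0$ if $\bar{Y}_i\ge\tau$, outputs $1$ if $\bar{Y}_i\le-\tau$, and declares the sender silent otherwise.\footnote{For $p=t_n/n$, we have $\tau=\sqrt{nt_n}\,\underline{a}/2$, the threshold analyzed in \cite[Section IV]{HV}.}

Let $\epsilon_n$ be the probability that at least one of the $m$ decisions is wrong, maximized over the active sets of size $l$ and the messages.
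For a given active set and $Z:=(Z_1,\ldots,Z_n)$, the covertness measure of \cite{HV} is
\begin{align}
\Delta_n:=\inf_{v\in{\cal V}}d_V(P_{Z,M},G_v^n\times P_M),
\end{align}
where $d_V(P,Q):=\sup_A|P(A)-Q(A)|$.
The signal power that reaches Willie is
\begin{align}
v':=p\sum_{i\in{\cal I}}b_i^2\le lp\,\overline{b}^2.\label{vp}
\end{align}
The asymptotic theorems below are consequences of two finite-length bounds.

\begin{theorem}\label{TH1}
For all $n\ge1$, $m\ge l\ge1$, $p>0$, and all active sets of size $l$, we have
\begin{align}
\epsilon_n\le 2m\exp\Big(-\frac{np\,\underline{a}^2}{8(v_B+lp\,\overline{a}^2)}\Big)\label{Bob}
\end{align}
and
\begin{align}
d_V(P_{Z,M},G_{v_W+v'}^n\times P_M)
\le\frac{\overline{b}^4}{2v_W^2}\sqrt{n}\,lp^2.\label{Wil}
\end{align}
In particular, the right-hand side of \eqref{Wil} bounds $\Delta_n$ whenever $v_W+v'\in{\cal V}$.
\end{theorem}

Now, let $m=m_n$ and $l=l_n=n/t_n$.
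The hypotheses of \cite[Theorem 1]{HV} are
\begin{align}
n/l_n^2&\to0,\label{C1}\\
l_n/n&\to0,\label{C2}\\
\frac{n\underline{a}^2}{8l_n(v_B+\overline{a}^2)}-\log m_n&\to+\infty.\label{C3}
\end{align}

\begin{theorem}\label{TH2}
The following hold for every sequence of active sets.
\begin{itemize}
\item[(i)] If $p=t_n/n$ and \eqref{C3} holds, then $\epsilon_n\to0$.
\item[(ii)] If $p=1/n$ and \eqref{C2} holds, then $\Delta_n\to0$.
\item[(iii)] If $p=t_n/n$, \eqref{C1} holds, and $v_W+v'\in{\cal V}$ for all large $n$, then $\Delta_n\to0$.
\end{itemize}
\end{theorem}

Parts (i) and (ii) are the two halves of \cite[Theorem 1]{HV} described in Section \ref{S1D}.
Parts (i) and (iii) give both conclusions for the encoder \cite[(3)]{HV}.
For this encoder, $v'$ is the average of the $b_i^2$ over the active senders, so that openness of ${\cal V}$ does not ensure $v_W+v'\in{\cal V}$.
Lowering the power does ensure it.

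\begin{theorem}\label{TH3}
In each of the following cases, $\epsilon_n\to0$ and $\Delta_n\to0$ for every sequence of active sets.
\begin{itemize}
\item[(i)] We have $m_n=O(n)$, $l_n=\lfloor cn/\log n\rfloor$, and $p=\theta/l_n$.
Here, $\theta>0$ is so small that $[v_W,v_W+\theta\overline{b}^2]\subset{\cal V}$, and
\begin{align}
0<c<c_0:=\frac{\theta\underline{a}^2}{8(v_B+\theta\overline{a}^2)}.
\end{align}
\item[(ii)] Condition \eqref{C1} holds, $l_n\log m_n=o(n)$, and $p=\sqrt{(\log m_n)/(nl_n)}$.
\end{itemize}
\end{theorem}

A number $\theta$ as in (i) always exists because ${\cal V}$ is open.
Thus, (i) attains the orders announced in \cite{HV}.
In (ii), the power involves no channel parameter, and one code works for all $\overline{b}$, $v_W$, and ${\cal V}$.
The next proposition shows that this last property cannot extend to the whole range \eqref{C1}--\eqref{C3}.

\begin{proposition}\label{P1}
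Let ${\cal V}$ be bounded, and let $a_i=a$ and $b_i=b$ for all $i$.
Assume that $m_n\ge2l_n$ and $l_n\log m_n\ge\eta n$ for some $\eta>0$ and all large $n$, and that
$b^2\ge4a^2(\sup{\cal V})/(\eta v_B)$.
Then, for the encoder \eqref{enc} with any sequence of powers and any decoders, $\epsilon_n\to0$ implies $\Delta_n\to1$.
\end{proposition}

For example, $m_n=n$ and $l_n=\lceil\eta n/\log n\rceil$ satisfy \eqref{C1}--\eqref{C3} when $0<\eta<a^2/(8(v_B+a^2))$, and the proposition applies to them.

\section{Point-to-point channel}\label{S3}
To transmit $l$ bits, a single sender can input the sum of the $l$ signals \eqref{enc}, as proposed in \cite{HV}.
This is the case $m=l$, $a_i=a$, $b_i=b$ of the above model.
Since no sender is silent, Bob may decode each bit by the sign of $\bar{Y}_i$.
This rule uses no channel parameter, and it is correct whenever the threshold rule is.
Hence, Theorems \ref{TH1}--\ref{TH3} hold for it with $m=l$.
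In particular, parts (i) and (iii) of Theorem \ref{TH2} give \cite[Theorem 2]{HV} under the proviso $v_W+b^2\in{\cal V}$.

\section{Analysis of Bob's decoding}\label{S4}
We prove \eqref{Bob}.
Fix the active set and the messages.
Put $x_i:=(-1)^{M_i}$ for $i\in{\cal I}$ and $x_i:=0$ otherwise, and put $\xi_{i,j}:=(-1)^{S_{i,j}}$.
Then $\bar{Y}_i=n\sqrt{p}\,a_ix_i+N(i)$, where
\begin{align}
N(i):=\sum_{j=1}^n\xi_{i,j}\Big(N_{B,j}+\sqrt{p}\sum_{k\in{\cal I}\setminus\{i\}}a_kx_k\xi_{k,j}\Big).
\end{align}
Since $n\sqrt{p}\,a_i\ge2\tau$, the decision on sender $i$ is correct whenever $|N(i)|<\tau$.

Given $\xi_{i,1},\ldots,\xi_{i,n}$, the variable $N(i)$ is a sum of independent terms: one with distribution $G_{nv_B}$, and at most $nl$ uniform signs with amplitudes at most $\sqrt{p}\,\overline{a}$.
Thus, $\cosh y\le e^{y^2/2}$ gives
\begin{align}
\mathbb{E}[e^{\lambda N(i)}]\le e^{\lambda^2K/2},\qquad K:=n(v_B+lp\,\overline{a}^2),
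\end{align}
for all real $\lambda$.
Markov's inequality with $\lambda=\pm\tau/K$ yields ${\rm Pr}(|N(i)|\ge\tau)\le2e^{-\tau^2/(2K)}$.
Summing over the $m$ senders, we obtain \eqref{Bob}.

\section{Willie's detection}\label{S5}
\subsection{Formulation}
Let $R_s$ be the uniform distribution on $\{\pm\sqrt{s}\}^n$, and let $*$ denote convolution.
Number the active senders as $1,\ldots,l$, and put $s_k:=pb_k^2$.
For every value of $M$, the signs $(-1)^{M_k+S_{k,j}}$ are independent and uniform.
Hence, $Z$ is independent of $M$, and
\begin{align}
P_Z=G_{v_W}^n*R_{s_1}*\cdots*R_{s_l}.
\end{align}
The left-hand side of \eqref{Wil} therefore equals $d_V(P_Z,G_{v_W+v'}^n)$.

We use two textbook facts \cite{CT}.
Convolving two distributions with a common third one does not increase $d_V$.
Also, Pinsker's inequality and the additivity of the relative entropy $D$ give
\begin{align}
d_V(P^n,Q^n)\le\sqrt{nD(P\|Q)/2}.\label{Pin}
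\end{align}

\subsection{Analysis of one sender}
\begin{lemma}\label{L1}
For all $v,s>0$, we have
\begin{align}
d_V(G_v^n*R_s,G_{v+s}^n)\le\frac{\sqrt{n}\,s^2}{2v^2}.
\end{align}
\end{lemma}

\begin{IEEEproof}
By scaling, we may assume $v=1$.
Let $g_v$ be the density of $G_v$.
The coordinates of $G_1^n*R_s$ are independent, with the density $f(x)=g_1(x)e^{-s/2}\cosh(\sqrt{s}x)$.
Put $w:=(1+s)/(1+2s)$.
Then $g_1^2/g_{1+s}=\sqrt{(1+s)w}\,g_w$, and
\begin{align*}
\int g_w(x)\cosh^2(\sqrt{s}x)\,dx=\frac{1+e^{2sw}}{2}=e^{sw}\cosh(sw).
\end{align*}
Hence, Jensen's inequality gives
\begin{align*}
D(f\|g_{1+s})&\le\log\int\frac{f(x)^2}{g_{1+s}(x)}\,dx\\
&=\frac12\log\big((1+s)w\big)-s(1-w)+\log\cosh(sw).
\end{align*}
With $u:=s^2/(1+2s)$, we have
\begin{align*}
(1+s)w=1+u,\quad s(1-w)=u,\quad(sw)^2=u+u^2.
\end{align*}
Using $\log(1+u)\le u$ and $\log\cosh y\le y^2/2$, we obtain
\begin{align}
D(f\|g_{1+s})\le\frac{u}{2}-u+\frac{u+u^2}{2}=\frac{u^2}{2}\le\frac{s^4}{2}.\label{four}
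\end{align}
The claim follows from \eqref{Pin}.
\end{IEEEproof}

\subsection{Analysis of many senders}
Put $Q_k:=G_{v_W}^n*R_{s_1}*\cdots*R_{s_k}$ and $v_k:=v_W+s_1+\cdots+s_k$.
The triangle inequality and Lemma \ref{L1} give
\begin{align}
d_V(Q_k,G_{v_k}^n)
&\le d_V(Q_{k-1}*R_{s_k},G_{v_{k-1}}^n*R_{s_k})\nonumber\\
&\quad+d_V(G_{v_{k-1}}^n*R_{s_k},G_{v_k}^n)\nonumber\\
&\le d_V(Q_{k-1},G_{v_{k-1}}^n)+\frac{\sqrt{n}\,s_k^2}{2v_W^2},
\end{align}
because $v_{k-1}\ge v_W$.
Since $Q_0=G_{v_0}^n$, $Q_l=P_Z$, and $v_l=v_W+v'$, it follows that
\begin{align}
d_V(P_Z,G_{v_W+v'}^n)\le\frac{\sqrt{n}}{2v_W^2}\sum_{k=1}^ls_k^2.\label{sum}
\end{align}
As $s_k\le p\overline{b}^2$, this proves \eqref{Wil} and completes the proof of Theorem \ref{TH1}.

\subsection{Asymptotic evaluation}
\begin{IEEEproof}[Proof of Theorem \ref{TH2}]
For $p=t_n/n=1/l_n$, the bound \eqref{Bob} equals $2e^{-E_n}$, where $E_n$ is the left-hand side of \eqref{C3}.
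The bound \eqref{Wil} is then $O(\sqrt{n}/l_n)$.
This gives (i) and (iii).
For $p=1/n$, \eqref{vp} and \eqref{C2} give $v'\to0$.
Thus, $v_W+v'$ eventually lies in the open set ${\cal V}$, and $\Delta_n=O(l_n/n^{3/2})\to0$.
This gives (ii).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{TH3}]
Put $\theta_n:=l_np$.
In case (i), $\theta_n=\theta$, and in case (ii), $\theta_n=\sqrt{(l_n\log m_n)/n}\to0$.
In both cases, \eqref{vp} shows that $v_W+v'\in{\cal V}$ for large $n$, and \eqref{Wil} gives $\Delta_n=O(\sqrt{n}/l_n)\to0$.

In case (i), \eqref{Bob} gives $\epsilon_n\le2m_nn^{-c_0/c}\to0$.
In case (ii), $np=(\log m_n)/\theta_n$, so that \eqref{Bob} gives $\epsilon_n\le2/m_n$ for large $n$.
This tends to zero because $m_n\ge l_n\to\infty$.
\end{IEEEproof}

\section{Discussion and open problems}\label{S6}
The proof depends on the fourth power in \eqref{four}.
The expansion of the same integral in \cite[Lemma 4]{HV} has a cubic leading term, but \eqref{four} shows that this term in fact cancels.
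Thanks to the cancellation, $l$ senders of power $1/l$ cost only $O(\sqrt{n}/l)$ in total, which vanishes under \eqref{C1}.

The same bound covers the separate result for equal fading \cite[Theorem 4]{HV}, provided that $v_W+v'\in{\cal V}$, which the proof there also uses.
Indeed, for $p=1/n$, the bound \eqref{Wil} vanishes as soon as $l_n^2/n^3\to0$, whether or not the fading is equal.

We have kept the covertness measure of \cite{HV}.
It guarantees that the active case resembles the silent case for some admissible variance; see \cite{He} for the limitations of criteria of this kind.
We have not determined the best constant $c$ in Theorem \ref{TH3}.
Finally, the induction uses the independence of the senders' keys.
Hence, it does not answer the question raised in \cite{HV} of whether a much shorter structured key suffices.

\appendix[Proof of Proposition \ref{P1}]
The argument combines Fano's inequality with the power detector of \cite{Bash}.
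The size of $l\log m$ relative to $n$ plays a similar role for random access without covertness \cite{RK}.

First, we show that reliability forces a large $v'$.
Fix $l-1$ active senders, set all messages to $0$, and choose the last active sender $J$ uniformly from the remaining $m-l+1\ge m/2$ senders.
Given the keys $S$, let $Q$ be the distribution of $Y=(Y_1,\ldots,Y_n)$ when only the fixed senders transmit.
Sender $J$ shifts this Gaussian distribution by a vector of squared length $npa^2$, so that the shifted distribution has relative entropy $npa^2/(2v_B)$ with respect to $Q$.
Mutual information is at most the average relative entropy with respect to any fixed output distribution.
Hence, $I(J;Y|S)\le npa^2/(2v_B)$.

Bob's decisions identify $J$ with error probability at most $\epsilon_n$, and $J$ is independent of $S$.
Thus, Fano's inequality \cite{CT} gives
\begin{align}
(1-\epsilon_n)\log\frac{m_n}{2}\le\log2+\frac{npa^2}{2v_B}.
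\end{align}
The assumptions force $m_n\to\infty$.
Hence, $\epsilon_n\to0$ implies $npa^2\ge v_B\log m_n$ for large $n$, and then
\begin{align}
\sigma^2:=v_W+v'\ge l_npb^2\ge\frac{\eta v_Bb^2}{a^2}\ge4\sup{\cal V}.
\end{align}

Next, let Willie compute $T:=\frac1n\sum_{j=1}^nZ_j^2$.
Under $P_Z$, the $Z_j$ are independent, with $\mathbb{E}[Z_j^2]=\sigma^2$ and $\mathbb{E}[Z_j^4]=3\sigma^4-2l_np^2b^4$.
Thus, $T$ has mean $\sigma^2$ and variance at most $2\sigma^4/n$.
Under $G_v^n$ with $v\in{\cal V}$, it has mean $v\le\sigma^2/4$ and variance $2v^2/n$.
Chebyshev's inequality gives
\begin{align}
P_Z\Big(T>\frac{\sigma^2}{2}\Big)\ge1-\frac8n,\qquad
G_v^n\Big(T>\frac{\sigma^2}{2}\Big)\le\frac2n.
\end{align}
Therefore, $\Delta_n\ge1-10/n$ for all large $n$, which proves the proposition.

\end{document}
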